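# SUFFICIENT MATRICES AND THE TRANSPOSED COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cottle, Pang and Venkateswaran proved two theorems about a real square matrix $M$ and the linear complementarity problems $(q,M)$. Row sufficiency of $M$ holds exactly when, for every $q$, the Karush-Kuhn-Tucker points of the associated quadratic program are the solutions of $(q,M)$. Column sufficiency holds exactly when, for every $q$, the solution set is convex. We obtain both theorems from one short argument. A change of the constant vector turns a Karush-Kuhn-Tucker pair into two solutions of a single complementarity problem with matrix $M^T$. Both theorems then reduce to asking whether two points of the plane lie on the same half-axis.

## 1. Introduction.

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem (LCP) $(q,M)$ asks for a vector $z$ with

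$$z\ge 0,\qquad q+Mz\ge 0,\qquad z^T(q+Mz)=0.$$

We write $S(q,M)$ for its solution set, which may be empty.

Cottle, Pang and Venkateswaran [3] settled two questions about this problem. *For which $M$ do the first-order conditions for minimizing $z^T(q+Mz)$ under the two inequalities always yield a solution? For which $M$ is $S(q,M)$ always convex?* The answers are the row sufficient matrices [3, Theorem 4] and the column sufficient matrices [3, Theorem 6]. A textbook account is given in [2, Section 3.5], and Gowda [6] treats the two properties for the extended LCP. E.-Nagy and Végh [4] have recently simplified the proof of a different result on these matrices, Väliaho's theorem that the sufficient matrices form the class $\mathbf P_*$.

The two theorems are proved separately in [3]. The first rests on componentwise estimates drawn from the Karush-Kuhn-Tucker (KKT) conditions, a method going back to Cottle [1], and on the construction of a KKT point that is not a solution. The second needs another estimate, another construction, and a criterion for convexity.

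Our observation is that the KKT conditions need no analysis of their own. They say precisely that the point and its multiplier solve one and the same LCP with matrix $M^T$ (Lemma 1). This substitution removes the first set of estimates and the first construction. What remains is a two-case inspection in the plane (Lemma 2) and a single construction (Lemma 3). Both directions of both theorems follow together (Theorem 4), with no appeal to any outside result.

We know of no earlier use of Lemma 1. The other ingredients are old. Sign reversal is the terminology of Gale and Nikaido [5]. Lemma 2 is a scalar form of facts used in [3, Theorems 5 and 6]. The splitting into positive and negative parts in Lemma 3 comes from the proof of [3, Theorem 6], whose authors point to Murty [7].

## 2. The Transposed Problem.

Let

$$L=\{(a,b)\in R^2: a\ge 0,\ b\ge 0,\ ab=0\}$$

be the union of the two nonnegative half-axes. For $z,v\in R^n$, we write $(z,v)\in L^n$ when $(z_i,v_i)\in L$ for every $i$. Thus $z\in S(q,M)$ means $(z,\,q+Mz)\in L^n$.

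The quadratic program attached to $(q,M)$ is

$$\text{minimize } z^T(q+Mz)\quad\text{subject to } q+Mz\ge 0,\ z\ge 0. \tag{1}$$

With $u$ as the multiplier of $q+Mz\ge 0$, its KKT conditions, feasibility included, read

$$\big(z,\ q+Mz+M^T(z-u)\big)\in L^n,\qquad (u,\ q+Mz)\in L^n. \tag{2}$$

**Definition.** A *KKT pair* for $(q,M)$ is a pair $(z,u)$ satisfying (2). The set of vectors $z$ occurring in such pairs is denoted by $K(q,M)$.

Taking $u=z$ in (2) shows that $S(q,M)\subset K(q,M)$ for all $q$ and $M$.

**Lemma 1.** Let $M\in R^{n\times n}$, and let $z,u,p,q\in R^n$ satisfy

$$q+Mz=p+M^Tu. \tag{3}$$

Then $(z,u)$ is a KKT pair for $(q,M)$ if and only if $z$ and $u$ both belong to $S(p,M^T)$.

**Proof.** Substituting (3) turns (2) into $(z,\,p+M^Tz)\in L^n$ and $(u,\,p+M^Tu)\in L^n$. ■

**Remark.** Equation (3) places no restriction on $z$ and $u$. It defines $p$ when $q$ is given, and $q$ when $p$ is given.

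## 3. Chords and Sign Reversal.

**Definition** ([3], [5]). A matrix $N\in R^{n\times n}$ *reverses the sign* of $x$ when $x_i(Nx)_i\le 0$ for all $i$. It is *column sufficient* when every such $x$ has $x_i(Nx)_i=0$ for all $i$. It is *row sufficient* when $N^T$ is column sufficient, and *sufficient* when it has both properties.

By a *chord* we mean a segment, possibly a single point, whose ends lie in $L$.

**Lemma 2.** A chord with ends $(a,b)$ and $(c,d)$ satisfies $(a-c)(b-d)\le 0$. It has either all or none of these properties:

(i) $(a-c)(b-d)=0$;

(ii) $ad=cb=0$;

(iii) it is contained in $L$.

**Proof.** If the ends lie on a common half-axis, then $a=c=0$ or $b=d=0$, and all three properties hold. Otherwise the ends are $(s,0)$ and $(0,t)$, in some order, with $s,t>0$. Then the product in (i) is $-st$, one of the products in (ii) is $st$, and the midpoint $(s/2,t/2)$ is outside $L$. ■

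Two solutions $z,u\in S(p,N)$, not necessarily distinct, determine $n$ chords. With $v=p+Nz$ and $w=p+Nu$, the $i$-th chord has ends

$$(z_i,v_i)\quad\text{and}\quad(u_i,w_i). \tag{4}$$

The difference of these ends is $(x_i,(Nx)_i)$, where $x=z-u$.

**Lemma 3.** A matrix $N\in R^{n\times n}$ reverses the sign of $x$ if and only if $x=z-u$ for some $p\in R^n$ and some $z,u\in S(p,N)$.

**Proof.** The "if" part is the inequality of Lemma 2 applied to (4). For the converse, let $y=Nx$, and write $x=x^+-x^-$ and $y=y^+-y^-$ in positive and negative parts. Put $p=y^+-Nx^+=y^--Nx^-$. Since $x_i$ and $y_i$ are never both positive or both negative, $(x^+,y^+)$ and $(x^-,y^-)$ belong to $L^n$. Hence $x^+,x^-\in S(p,N)$. ■

## 4. The Role of Sufficiency.

We can now answer both questions of Section 1 at once.

**Theorem 4.** For any $M\in R^{n\times n}$, each of these conditions implies the other two.

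(a) $M$ is row sufficient, that is, $M^T$ is column sufficient.

(b) $K(q,M)=S(q,M)$ for every $q\in R^n$.

(c) $S(p,M^T)$ is convex (possibly empty) for every $p\in R^n$.

**Proof.** Take $N=M^T$, and consider the chords (4) for all $p\in R^n$, all $z,u\in S(p,M^T)$ and all $i$.

By Lemma 3, the differences $z-u$ are exactly the vectors whose sign $M^T$ reverses. So (a) says that all these chords have property (i).

By Lemma 1, the triples $(z,u,w)$ that occur are exactly those for which, for some $q$, the pair $(z,u)$ is a KKT pair for $(q,M)$ and $w=q+Mz$. As $S(q,M)\subset K(q,M)$ is automatic, (b) says that $z_iw_i=0$ in every case. Interchanging $z$ and $u$ turns $z_iw_i$ into $u_iv_i$. So (b) says that all the chords have property (ii).

The map $z\mapsto(z,\,p+M^Tz)$ is affine, so the segment from $z$ to $u$ lies in $S(p,M^T)$ exactly when the $n$ chords (4) lie in $L$. So (c) says that all the chords have property (iii).

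Lemma 2 completes the proof. ■

The equivalence of (a) and (b) is [3, Theorem 4]. The next two statements are [3, Theorem 6 and Corollary 7].

**Corollary 5.** Let $M\in R^{n\times n}$.

(a) $M$ is column sufficient if and only if $S(q,M)$ is convex for every $q$.

(b) $M$ is sufficient if and only if, for every $q$, the set $K(q,M)$ is convex and coincides with $S(q,M)$.

**Proof.** For (a), apply Theorem 4 to $M^T$. For (b), combine (a) with Theorem 4 applied to $M$. ■

**Example.** Equation (3) converts a failure of convexity into a KKT point that is not a solution. Take the matrix of [3, Section 6] as $M^T$:

$$M^T=\begin{bmatrix}1&-1\\0&0\end{bmatrix}.$$

For $p=(1,0)^T$, the vectors $z=(1,2)^T$ and $u=0$ solve $(p,M^T)$, and their midpoint does not. Equation (3) gives $q=(0,1)^T$. Thus $(z,u)$ is a KKT pair for $(q,M)$, although $z^T(q+Mz)=1$.

**Remark.** The link between (b) and (c) in Theorem 4 does not depend on coordinates. Let $D\subset R^n$ be a closed convex cone with dual cone $D^*$. In the definitions of $S$ and $K$, replace $L^n$ by $\{(z,v)\in D\times D^*: z^Tv=0\}$. Lemma 1 holds with the same proof. For $z,u\in S(p,M^T)$, with $v,w$ as before, and for $0<\tau<1$, we have

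$$[\tau z+(1-\tau)u]^T[\tau v+(1-\tau)w]=\tau(1-\tau)(z^Tw+u^Tv).$$

The bracketed vectors lie in $D$ and $D^*$ respectively, and $z^Tw$ and $u^Tv$ are nonnegative. Hence (c), like (b), says that $z^Tw=0$ for all such $p,z,u$. The two conditions are therefore equivalent over every closed convex cone.

## 5. Complementary Cones.

Chords also shorten the proof of the geometric characterization [3, Theorem 8], which by Corollary 5(a) is Theorem 6 below.

**Definition.** For $\alpha\subset\{1,\dots,n\}$, let $C(\alpha)$ be the matrix whose $i$-th column is that of $-M$ for $i\in\alpha$ and that of the identity matrix for $i\notin\alpha$. The set $\{C(\alpha)\lambda:\lambda\ge 0\}$ is the *complementary cone* indexed by $\alpha$.

A linear map carries the relative interior of a convex set onto the relative interior of its image [8, Theorem 6.6]. The relative interior of this cone is therefore $\{C(\alpha)\lambda:\lambda>0\}$. In other words, it contains $q$ exactly when some $z\in S(q,M)$ has $\alpha=\{i:z_i>0\}$ and has none of the points $(z_i,(q+Mz)_i)$ at the origin.

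**Theorem 6.** A matrix $M\in R^{n\times n}$ is column sufficient if and only if complementary cones with different index sets have disjoint relative interiors.

**Proof.** Call a chord *oblique* when its ends do not share a half-axis. By Lemmas 2 and 3, $M$ fails to be column sufficient exactly when two solutions of some problem $(q,M)$ determine an oblique chord. By the description above, two of the relative interiors meet exactly when this happens and, in addition, none of the $n$ chords has an end at the origin.

The additional condition can always be arranged. An oblique chord has no end at the origin. Slide each of the other chords (4) one unit outward along a half-axis containing it. This changes neither $z-u$ nor $v-w$, so $v-w=M(z-u)$ still holds. The new vectors $z$ and $u$ therefore solve $(q',M)$, where $q'=v-Mz=w-Mu$. ■
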